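# Sharp Parameter Tolerance and Refined Iteration Complexity of the Multi-block Linearized Generalized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized generalized alternating direction method of multipliers (L-GADMM) for linearly constrained convex problems with $m$ separable blocks. For constant parameters, He, Zhang and Li proved global convergence and $\mathcal O(1/t)$ rates in the ergodic and nonergodic senses. We strengthen this in two ways, with no further assumption on the problem. First, all three conclusions remain true when the penalty, the relaxation factor and the proximal matrices vary, provided they stay within $\mathcal O(k^{-1/2})$ of a sequence of bounded variation. No larger monotone tolerance guarantees convergence. Second, if there are $d$ primal and dual variables, the nonergodic bound can be attained within a factor $\theta$ on at most $(d+3)\log_2(1/\theta)+\mathcal O(1)$ dyadic ranges of iterations, whereas the known estimates allow $\mathcal O(1/\theta)$. The squared residual is therefore polynomially smaller than $1/t$ on most ranges, and it is at most $t^{-1-(1-o(1))(\ln d)/d}$ infinitely often. Examples show that the dependence on $d$ is optimal up to a constant factor and that the exceptional ranges cannot be removed.

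## 1. Introduction

This paper concerns the separable convex program
$$
\min\Big\{\sum_{i=1}^m\vartheta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}. \tag{1}
$$
Here $m\ge2$, the functions $\vartheta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, $A_i\in\mathbb R^{\ell\times n_i}$ and $b\in\mathbb R^\ell$. We put $d=\ell+\sum_in_i$ and assume that the Lagrangian has a saddle point. No rank condition is imposed, except in Corollary 3.1.

For $m=2$, Eckstein and Bertsekas [2] introduced the generalized ADMM, which has a relaxation factor in $(0,2)$. Fang et al. [3] added proximal terms that linearize its subproblems. He, Zhang and Li [1] extended that method to $m$ blocks by updating the first $m-1$ blocks in parallel. With parameters that may depend on $k$, their scheme reads
$$
\begin{aligned}
x_j^{k+1}&=\operatorname*{argmin}_{x_j\in\mathcal X_j}\Big\{\vartheta_j(x_j)+\frac{\rho_k}2\Big\|A_jx_j+\sum_{i\ne j}A_ix_i^k-b-\frac{y^k}{\rho_k}\Big\|^2+\frac12\|x_j-x_j^k\|^2_{P_j^k}\Big\},\quad j<m,\\
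\chi^k&=\gamma_k\sum_{i<m}A_ix_i^{k+1}+(1-\gamma_k)(b-A_mx_m^k)-b,\\
x_m^{k+1}&=\operatorname*{argmin}_{x_m\in\mathcal X_m}\Big\{\vartheta_m(x_m)+\frac{\rho_k}2\Big\|\chi^k+A_mx_m-\frac{y^k}{\rho_k}\Big\|^2+\frac12\|x_m-x_m^k\|^2_{P_m^k}\Big\},\\
y^{k+1}&=y^k-\rho_k(\chi^k+A_mx_m^{k+1}).
\end{aligned}\tag{2}
$$
For constant parameters, it is shown in [1] that $w^k=(x_1^k,\dots,x_m^k,y^k)$ converges, that the ergodic gap is $\mathcal O(1/t)$, and that $\|w^t-w^{t+1}\|^2=\mathcal O(1/t)$.

Parameters are often changed during a run. Without proximal terms, the relaxation factor may vary freely in a compact subset of $(0,2)$ [2]. For varying penalties and proximal matrices, the results we know for schemes of this type [4–8] use conditions that amount to bounded variation when the parameters stay in a compact set. The adaptive method of [9] uses a different iteration. It is also known that the proximal point method tolerates square-summable relative errors [10]. Neither kind of condition, nor the two together, covers a sequence such as $\rho_k=\rho\,(1+(-1)^k/\sqrt{k+2})$.

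The nonergodic estimate goes back to He and Yuan [11]. It was improved to $o(1/t)$ for averaged iterations by Davis and Yin [12], and for a parallel multi-block ADMM by Deng et al. [13]. In infinite dimension the exponent cannot be improved: for every $\beta>0$ there is an example whose squared residual is at least of order $t^{-1-\beta}$ for all $t$ [12]. The finite-dimensional lower bounds in [14, 15] use a different problem for each horizon. They leave open how slow the method can be on one problem over many time scales.

**Our contribution:**

- We prove global convergence and both rates for (2) when the parameters are within $\mathcal O(k^{-1/2})$ of a sequence of bounded variation (Theorems 3.1, 4.1 and 4.2). A nonincreasing tolerance guarantees convergence on all problems if and only if it is $\mathcal O(k^{-1/2})$ (Theorem 5.1).
- We show that $t\|w^t-w^{t+1}\|^2\ge\theta\|w^0-w^*\|^2$ can occur in at most $(d+3)\log_2(1/\theta)+C$ of the ranges $[2^j,2^{j+1})$. Moreover, $\liminf t^{1+\beta}\|w^t-w^{t+1}\|^2=0$ for all $\beta<\beta_d$, where $\beta_d\sim(\ln d)/d$ (Theorems 4.2 and 4.3). To our knowledge these statements are new even for constant parameters.
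- We show that $d+3$ and $\beta_d$ are asymptotically optimal within a factor $4$, and that no rate better than $o(1/t)$ holds for all $t$ (Theorem 5.2).

Both improvements come from one observation. If the method is slow on two well-separated time scales, then it moves in nearly orthogonal directions on those scales, and $\mathbb R^d$ has room for only $d$ such directions.

Section 2 recalls the variational form of (2). Section 3 proves convergence, and Section 4 proves the rates. Section 5 contains the examples, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$. Let $u=(x_1,\dots,x_m)$, $w=(u,y)\in\mathbb R^d$, $\vartheta(u)=\sum_i\vartheta_i(x_i)$, $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\mathbb R^\ell$, and
$$
\mathcal F(w)=\Big(-A_1^\top y,\ \dots,\ -A_m^\top y,\ \sum_iA_ix_i-b\Big).
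$$
For $\bar w\in\mathcal W$, let $\mathcal T(\bar w)$ be the set of all $\xi\in\mathbb R^d$ such that
$$
\vartheta(u)-\vartheta(\bar u)+\langle w-\bar w,\mathcal F(\bar w)-\xi\rangle\ge0\qquad\forall w\in\mathcal W. \tag{3}
$$
The operator $\mathcal T$ is monotone and has a closed graph. Its zeros form the convex set $\mathcal W^*$ of saddle points.

Given parameters $\pi=(\rho,\gamma,P_1,\dots,P_m)$ with symmetric $P_i$, let $G$ be the block matrix with diagonal blocks $P_1,\dots,P_{m-1}$ and off-diagonal blocks $-\rho A_i^\top A_j$. We call $\pi$ *admissible* if
$$
\rho>0,\qquad 0<\gamma<2,\qquad G\succ0,\qquad P_m\succ0 .
$$
These are the conditions used in the proofs of [1]. The algorithm there is stated with a weaker condition on $P_m$, but its analysis needs the matrix in (4) below to be positive definite. As in [1], set
$$
Q=\begin{pmatrix}G&0&0\\0&P_m+\rho A_m^\top A_m&(1-\gamma)A_m^\top\\0&-A_m&\frac1\rho I\end{pmatrix},\qquad
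H=\begin{pmatrix}G&0&0\\0&P_m+\frac\rho\gamma A_m^\top A_m&\frac{1-\gamma}\gamma A_m^\top\\0&\frac{1-\gamma}\gamma A_m&\frac1{\gamma\rho}I\end{pmatrix}.
$$
We write $Q_k,H_k$ for these matrices at the parameters $\pi_k$ of step $k$. Define $\bar w^k$ by
$$
\bar x_i^k=x_i^{k+1},\qquad \bar y^k=y^k-\rho_k\Big(\sum_{i<m}A_ix_i^{k+1}+A_mx_m^k-b\Big).
$$
The next lemma collects Lemma 2.1, Lemma 3.1 and equation (14) of [1]. It concerns a single step, so it applies to varying parameters.

**Lemma 2.1** ([1]). *For admissible parameters, $H\succ0$ and*
$$
Q+Q^\top-Q^\top H^{-1}Q=\operatorname{diag}\Big(G,\ P_m,\ \frac{2-\gamma}\rho I\Big)\succ0. \tag{4}
$$
*Moreover, $\xi^k:=Q_k(w^k-\bar w^k)=H_k(w^k-w^{k+1})$ belongs to $\mathcal T(\bar w^k)$.*

We say that a sequence $(\pi_k)$ in a finite-dimensional space satisfies *condition (V)* if there is a sequence $(\hat\pi_k)$ for which $\mu_k=\|\hat\pi_{k+1}-\hat\pi_k\|$ and $\eta_k=\|\pi_k-\hat\pi_k\|$ obey
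$$
\sum_k\mu_k<\infty,\qquad \eta_k\to0,\qquad \sup_{t\ge1}\sum_{k=t}^{2t}\eta_k^2<\infty. \tag{V}
$$
Such a sequence converges. The requirements on $\eta_k$ hold if $\sum\eta_k^2<\infty$, and also if $\eta_k=\mathcal O(k^{-1/2})$ with any constant.

## 3. Global convergence of the L-GADMM with varying parameters

We analyze the following method.

> **Algorithm 1.** Choose $w^0$ and admissible parameters $\pi_0,\pi_1,\dots$ that satisfy (V) and have an admissible limit. For $k=0,1,\dots$, compute $w^{k+1}$ by (2).

Put $E_k=H_k^{-1}$ and $K_k=Q_k^{-1}$. By Lemma 2.1,
$$
\xi^k\in\mathcal T(\bar w^k),\qquad \bar w^k=w^k-K_k\xi^k,\qquad w^{k+1}=w^k-E_k\xi^k. \tag{5}
$$
The map $\pi\mapsto(H^{-1},Q^{-1})$ is smooth on the open set of admissible parameters, and (4) is equivalent to $Q^{-1}+Q^{-\top}-H^{-1}\succ0$. Hence the following property holds.

**(H)** The operator $\mathcal T$ is monotone and has a zero $w^*$. Each $K_k+K_k^\top$ is positive definite. The sequence $(E_k,K_k)$ satisfies (V) with a comparison sequence $(\hat E_k,\hat K_k)$ in which $\hat E_k$ is symmetric. Its limit $(E,K)$ satisfies $E\succ0$ and $K+K^\top-E\succ0$.

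The lemmas of this section use only (5) and (H). In particular, they do not need $E_k$ to be symmetric. From now on $\mu_k$ and $\eta_k$ refer to $(E_k,K_k)$.

We translate the variables so that $w^*=0$, and put $R=\|w^0-w^*\|$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and the thresholds $k_0,j_0,j_1$ below, depend only on the matrix sequences in (H) and on a number $\lambda$ introduced later. They do not depend on $\mathcal T$ or $w^0$.

For large $k$ the matrices $\hat E_k$ are uniformly positive definite, and we set
$$
V_k(w)=\|w^k-w\|^2_{\hat E_k^{-1}},\qquad U_k=\|\xi^k\|^2_{\hat E_k}.
$$
The first lemma adapts standard variable-metric, relative-error and residual estimates [6, 10, 11].

**Lemma 3.1.** *For all $k\ge0$,*
$$
\|\xi^k\|+\|\bar w^k\|+\|w^{k+1}\|\le C\|w^k\|. \tag{6}
$$
*There is $k_0$ such that, for $k\ge k_0$ and $w\in\mathbb R^d$,*
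$$
V_{k+1}(w)+2\langle\xi^k,\bar w^k-w\rangle+c\|\xi^k\|^2\le V_k(w)+C\eta_k\|\xi^k\|\|w^k-w\|+C\mu_k\|w^{k+1}-w\|^2, \tag{7}
$$
$$
U_{k+1}+c\|\xi^{k+1}-\xi^k\|^2\le\big(1+C(\eta_k^2+\eta_{k+1}^2+\mu_k)\big)U_k. \tag{8}
$$

*Proof.* Monotonicity gives $\langle\xi^k,\bar w^k\rangle\ge0$. Hence $\langle\xi^k,w^k\rangle\ge\langle\xi^k,K_k\xi^k\rangle\ge c\|\xi^k\|^2$, and (6) follows from (5).

Since $\|\hat E_k^{-1}E_k-I\|\le C\eta_k$, expanding the square gives
$$
\begin{aligned}
\|w^{k+1}-w\|^2_{\hat E_k^{-1}}\le{}&V_k(w)-2\langle\xi^k,\bar w^k-w\rangle+C\eta_k\|\xi^k\|\|w^k-w\|\\
&-\langle\xi^k,(K_k+K_k^\top-E_k^\top\hat E_k^{-1}E_k)\xi^k\rangle .
\end{aligned}
$$
The last matrix tends to $K+K^\top-E\succ0$, and $\|\hat E_{k+1}^{-1}-\hat E_k^{-1}\|\le C\mu_k$. This proves (7).

Let $\delta=\xi^{k+1}-\xi^k$. By (5),
$$
\bar w^{k+1}-\bar w^k=-\hat E_{k+1}\xi^k-K_{k+1}\delta+z,\qquad z=(\hat E_{k+1}-E_k+K_k-K_{k+1})\xi^k,
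$$
and $\|z\|\le C(\eta_k+\eta_{k+1}+\mu_k)\|\xi^k\|$. From $\langle\delta,\bar w^{k+1}-\bar w^k\rangle\ge0$ we obtain, for large $k$,
$$
U_{k+1}-\|\xi^k\|^2_{\hat E_{k+1}}\le-\langle\delta,(K_{k+1}+K_{k+1}^\top-\hat E_{k+1})\delta\rangle+2\langle\delta,z\rangle\le-c\|\delta\|^2+C\|z\|^2 .
$$
Since $\|\xi^k\|^2_{\hat E_{k+1}}\le(1+C\mu_k)U_k$, this gives (8). $\square$

If $\sum\eta_k^2<\infty$, then (7) yields convergence by the usual quasi-Fejér argument. Under (V), that argument controls only one dyadic range at a time. Fix $j_0\ge1$ with $2^{j_0}\ge k_0$, and define
$$
I_j=\{2^j,\dots,2^{j+1}-1\},\quad R_j=\|w^{2^j}\|,\quad v_j=\|\xi^{2^j}\|,\quad a_j=2^{j/2}v_j,\quad g_k=\langle\xi^k,\bar w^k\rangle\ge0 .
$$

**Lemma 3.2.** *For $j\ge j_0$,*
$$
\|w^k\|+\|\bar w^k\|\le CR_j,\qquad cv_{j+1}\le\|\xi^k\|\le Cv_j\qquad(2^j\le k\le2^{j+1}), \tag{9}
$$
$$
\sum_{k\in I_j}(g_k+\|\xi^k\|^2)\le CR_j^2,\qquad \sum_{k\in I_j}\|\xi^{k+1}-\xi^k\|^2\le Cv_j^2, \tag{10}
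$$
$$
a_{j+1}+\sum_{k\in I_j}\eta_k\|\xi^k\|\le C\min\{a_j,R_j\},\qquad \Big\|\sum_{k\in I_j}\xi^k\Big\|\le CR_j. \tag{11}
$$

*Proof.* By (6), (7) and Young's inequality,
$$
V_{k+1}(0)+2g_k+c\|\xi^k\|^2\le(1+C\eta_k^2+C\mu_k)V_k(0).
$$
By (V), the products over $I_j$ of the factors here and in (8) are bounded uniformly in $j$. Iterating the two inequalities gives (9), and summing them gives (10). The first part of (11) follows from (9), (10) and the Cauchy–Schwarz inequality.

For the second part, $\xi^k$ differs from $\hat E_k^{-1}(w^k-w^{k+1})$ by at most $C\eta_k\|\xi^k\|$. Summation by parts bounds the norm of $\sum_{I_j}\hat E_k^{-1}(w^k-w^{k+1})$ by $C(1+\sum_k\mu_k)R_j$. $\square$

Fix $\lambda\in(0,1)$. We call an index $j\ge j_0$ *regular* if $a_{j+1}\ge\lambda a_j>0$. Every other index $j\ge j_0$ satisfies $a_{j+1}\le\lambda a_j$. Hence, by (11),
$$
a_j\le C\lambda^{j-i}a_i\quad\text{if } j_0\le i\le j \text{ and no regular index lies strictly between } i \text{ and } j. \tag{12}
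$$
The next lemma is the main step, and it is where the dimension enters.

**Lemma 3.3.** *There are $j_1\ge j_0$ and $C$ such that any $d+1$ distinct regular indices, all at least $j_1$, include two indices $i<j$ with*
$$
a_i\le C\,2^{-(j-i)/2}R_i\qquad\text{or}\qquad a_ia_j\le C\,2^{-i/2}(R_i^2+R_j^2). \tag{13}
$$

*Proof.* **Step 1: a regular range contains many nearly straight runs.** Let $j$ be regular. By (9), $cv_j\le\|\xi^k\|\le Cv_j$ on $I_j$. Put $h_j=\lfloor\kappa2^{j/2}\rfloor$, where $\kappa\in(0,\frac12]$ will be fixed shortly. For $s$ in the first half of $I_j$ we have $s+h_j\in I_j$, and we define
$$
p_j(s)=\sum_{k=s}^{s+h_j-1}\xi^k,\qquad D(s)=h_j\sum_{k=s}^{s+h_j-1}\|\xi^{k+1}-\xi^k\|^2 .
$$
Every term of the first sum satisfies $\|\xi^k-\xi^s\|^2\le D(s)$. By (10), the mean of $D(s)$ is at most $Ch_j^22^{-j}v_j^2\le C\kappa^2v_j^2$.

Fix $\kappa$ so small that Markov's inequality gives $D(s)\le\|\xi^s\|^2/4$ for at least half of these $s$. Call the set of such indices $S_j$, so that $|S_j|\ge|I_j|/4$. For $s\in S_j$ we have $\|p_j(s)\|\ge h_j\|\xi^s\|/2$. Thus, for $j_1$ large, $j\ge j_1$ and $s\in S_j$,
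$$
ca_j\le\|p_j(s)\|\le Ca_j,\qquad \|Ep_j(s)-(w^s-w^{s+h_j})\|\le C\varepsilon a_j, \tag{14}
$$
where $\varepsilon=\sup_{k\ge2^{j_1}}\|E_k-E\|$.

**Step 2: early steps are nearly orthogonal to late iterates.** Let $j_0\le i<j$, $k\in I_i$ and $k'\in I_j$. Monotonicity gives
$$
\langle\xi^k,\bar w^{k'}\rangle\le g_k+g_{k'}-\langle\xi^{k'},\bar w^k\rangle .
$$
We have $w^{k'}=\bar w^{k'}+K_{k'}\xi^{k'}$ and $\|\xi^k\|+\|\bar w^k\|\le CR_i$. Therefore
$$
Z(k,k'):=\langle\xi^k,w^{k'}\rangle\le g_k+g_{k'}+CR_iv_j .
$$
The right side is nonnegative, so it also bounds $\max\{Z,0\}$. By (9) and (11), the mean of $Z$ over $I_i\times I_j$ is at least $-C2^{-i}R_iR_j$. Using $|Z|=2\max\{Z,0\}-Z$ and (10), we get
$$
\frac1{|I_i||I_j|}\sum_{I_i\times I_j}|Z|\le CB_{ij},\qquad B_{ij}:=R_iv_j+2^{-i}(R_i^2+R_j^2). \tag{15}
$$

**Step 3: counting dimensions.** For each of the $d+1$ given indices $j$, choose $s_j$ uniformly from $S_j$, independently of the other choices. Write $p_j=p_j(s_j)$.

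Let $i<j$ be two of the indices. For fixed $0\le r<h_i$ and $r'\in\{0,h_j\}$, the pair $(s_i+r,s_j+r')$ has density at most $16$ with respect to the uniform distribution on $I_i\times I_j$. So (15) gives
$$
\mathbb E\,|\langle p_i,w^{s_j}-w^{s_j+h_j}\rangle|\le Ch_iB_{ij}.
$$
Let $\Gamma_{ij}=\langle p_i,Ep_j\rangle/(\|p_i\|_E\|p_j\|_E)$. By (14),
$$
\mathbb E\,|\Gamma_{ij}|\le C\varepsilon+C\,\frac{2^{-(j-i)/2}R_i}{a_i}+C\,\frac{2^{-i/2}(R_i^2+R_j^2)}{a_ia_j}. \tag{16}
$$
The matrix $\Gamma$ is the Gram matrix of $d+1$ unit vectors in a $d$-dimensional space. It is singular, so it is not strictly diagonally dominant. Hence $\sum_{i<j}|\Gamma_{ij}|\ge1$ for every outcome.

Take expectations, and choose $j_1$ so large that the terms $C\varepsilon$ add up to at most $\frac12$. Then, for some pair, one of the other two terms in (16) is at least $1/(2d(d+1))$. This is (13). $\square$

We shall use an elementary covering fact. If any $d+1$ elements of a set of positive integers include two at distance at most $D$, then $d$ intervals of length $D$ cover the set. To see this, start each interval at the smallest element not yet covered.

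**Lemma 3.4.** *For all $k$, $\|w^k\|\le CR$.*

*Proof.* Take $\lambda=\frac12$. By (6) and (7),
$$
V_{k+1}(0)^{1/2}\le(1+C\mu_k)V_k(0)^{1/2}+C\eta_k\|\xi^k\| .
$$
With this $C$, put $r_j=V_{2^j}(0)^{1/2}\prod_{k_0\le k<2^j}(1+C\mu_k)^{-1}$. Then $cR_j\le r_j\le CR_j$, and $r_{j+1}\le r_j+Ca_j$ by (11). Summing (12) gives
$$
r_j\le r_i+Ca_i\quad\text{if } j_0\le i\le j \text{ and no regular index lies strictly between } i \text{ and } j. \tag{17}
$$
For regular $i$, put $\theta_i=a_i/r_i$. Since $0<a_i\le2a_{i+1}\le CR_i$, this ratio is well defined and $\theta_i\le C$.

Let $M\ge2$ and $J\ge j_1$. Suppose that there are regular indices $J\le i'<i''$ with $r_{i''}>Mr_{i'}$, and choose such a pair with $i''-i'$ minimal. Let $\mathcal J$ be the set of regular indices in $[i',i'')$. By minimality, $r_{i'}\le r_i\le Mr_{i'}$ for all $i\in\mathcal J$. By (17),
$$
\ln M\le C\sum_{i\in\mathcal J}\theta_i .
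$$
For $i<j$ in $\mathcal J$, the alternatives (13) imply
$$
\theta_i\le C_0\,2^{-(j-i)/2}\qquad\text{or}\qquad\theta_i\theta_j\le C_0M\,2^{-i/2}.
$$
Here $C_0$ is independent of $M$ and $J$, and we may assume that it bounds all $\theta_i$.

The indices with $\theta_i^2\le4C_0M2^{-i/2}$ contribute at most $C\sqrt M\,2^{-J/4}$ to the sum. Split the remaining indices into classes $\theta\le\theta_i<2\theta$, where $\theta=C_02^{-s}$ and $s=0,1,\dots$. Within one class, $\theta_i\theta_j>\theta_i^2/4>C_0M2^{-i/2}$, so the second alternative is impossible. The first alternative forces $j-i\le2s$. By Lemma 3.3 and the covering fact, the class has at most $d(2s+1)$ elements. All classes together therefore contribute at most $2C_0d\sum_s(2s+1)2^{-s}$. We conclude that
$$
\ln M\le C_1+C_1\sqrt M\,2^{-J/4},
$$
with $C_1$ independent of $M$ and $J$.

Now fix $M$ with $\ln M>2C_1$, and then fix $J$ with $2^{J/4}\ge\sqrt M$. For these values no such pair $i',i''$ exists.

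Finitely many applications of (6) give $\|w^k\|\le CR$ for $k\le2^J$, and $r_J+a_J\le CR$. By (17), $r_j\le CR$ up to and including the first regular index after $J$, or for all $j\ge J$ if there is none. At all later regular indices, $r_j$ is at most $M$ times its value at that first one. The remaining indices are covered by (17) and $\theta_i\le C$. Finally, apply (9). $\square$

**Lemma 3.5.** *Let $R>0$. For $0<\theta\le1$,*
$$
\#\{j\ge j_0: a_j\ge\theta R\}\le(2d+5)\log_2(1/\theta)+C. \tag{18}
$$
*Consequently,*
$$
\sum_{j\ge j_0}a_j\le CR,\qquad \sum_k\eta_k\|\xi^k\|\le CR. \tag{19}
$$

*Proof.* By Lemma 3.4, (6) and (11), $a_j+R_j\le CR$ for all $j\ge j_0$. Take $\lambda=2^{-(d+1)}$ and put $L=\log_2(1/\theta)$.

Suppose $j>j_1$ and $a_j\ge\theta R$. Let $i$ be the last regular index in $[j_1,j)$, or $i=j_1$ if there is none. By (12),
$$
a_i\ge c\theta R,\qquad j-i\le\frac L{d+1}+C .
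$$
Consider the regular indices $i$ with $a_i\ge c\theta R$ and $i>4L+C$, where this last constant is large. For two such indices, the second alternative in (13) is impossible, and the first forces their distance to be at most $2L+C$. So they are covered by $d$ intervals of length $2L+C$.

Add the interval $[0,4L+C]$, and extend each of the $d+1$ intervals to the right by $L/(d+1)+C$. The resulting intervals cover the set in (18). Their total length is at most $(2d+5)L+C$.

Applying (18) with $\theta=2^{-s}$ for $s=0,1,\dots$ gives the first bound in (19). The second follows from (11) and (6). $\square$

If $R=0$, then all $\xi^k$ vanish by (6), and (19) is trivial. We can now prove convergence.

**Theorem 3.1.** *From any starting point, the sequence $\{w^k\}$ generated by Algorithm 1 converges to a point of $\mathcal W^*$.*

*Proof.* The sequence is bounded by Lemma 3.4, and $\xi^k\to0$ by (9) and (19). Let $w^\infty$ be a cluster point of $\{w^k\}$. It is also a cluster point of $\{\bar w^k\}$. Letting $k'$ run along a subsequence in $\langle\xi^k-\xi^{k'},\bar w^k-\bar w^{k'}\rangle\ge0$, we get $\langle\xi^k,\bar w^k-w^\infty\rangle\ge0$ for every $k$.

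By (7) and (19), $V_{k+1}(w^\infty)\le V_k(w^\infty)+\epsilon_k$, where $\epsilon_k\ge0$ is summable. Thus $V_k(w^\infty)$ converges. It tends to zero along a subsequence, so $w^k\to w^\infty$. Since the graph of $\mathcal T$ is closed, $w^\infty\in\mathcal W^*$. $\square$

Apart from its last sentence, this proof uses only (5) and (H). It therefore also covers the method without proximal terms, including the classical ADMM.

**Corollary 3.1.** *Let $m=2$ and $P_1^k=P_2^k=0$, and let $A_1,A_2$ have full column rank. Let $\rho_k,\rho>0$ and $\gamma_k,\gamma\in(0,2)$ satisfy $\epsilon_k:=|\rho_k-\rho|+|\gamma_k-\gamma|=\mathcal O(k^{-1/2})$. Then (2) converges to a point of $\mathcal W^*$.*

*Proof.* Let $f_i$ be the sum of $\vartheta_i$ and the indicator function of $\mathcal X_i$. We use the splitting operator $\mathcal S$ of [2]. Its graph consists of the pairs $(p+\rho A_2x_2,\ y-p)$ with
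$$
A_1^\top p\in\partial f_1(x_1),\qquad A_2^\top y\in\partial f_2(x_2),\qquad y-p=\rho(A_1x_1+A_2x_2-b).
$$
For the difference $\Delta$ of two such pairs, the inner product of the two components equals $\rho\langle A_1\Delta x_1,\Delta p\rangle+\rho\langle A_2\Delta x_2,\Delta y\rangle\ge0$. So $\mathcal S$ is monotone. A saddle point gives a zero of $\mathcal S$.

For $k\ge1$ we have $A_2^\top y^k\in\partial f_2(x_2^k)$. Put $s^k=y^k+\rho A_2x_2^k$ and $e^k=A_1x_1^{k+1}+A_2x_2^k-b$. Let $\tilde e^k$ be the value that $e^k$ would take if the first subproblem were solved with $\rho$ in place of $\rho_k$. Then $\xi^k:=\rho\tilde e^k\in\mathcal S(s^k-\xi^k)$.

Monotonicity of $\partial f_1$ gives $\langle\rho_ke^k-\rho\tilde e^k,e^k-\tilde e^k\rangle\le0$, so $\|e^k-\tilde e^k\|\le C\epsilon_k\|\tilde e^k\|$. The multiplier update reads
$$
(y^{k+1}-y^k)+\rho_kA_2(x_2^{k+1}-x_2^k)=-\gamma_k\rho_ke^k .
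$$
The two terms on the left have a nonnegative inner product, so $\|A_2(x_2^{k+1}-x_2^k)\|\le2\|e^k\|$. It follows that $\|s^{k+1}-s^k+\gamma\xi^k\|\le C\epsilon_k\|\xi^k\|$. Hence $s^{k+1}=s^k-E_k\xi^k$ for some matrix $E_k$ with $\|E_k-\gamma I\|\le C\epsilon_k$.

Thus (5) and (H) hold for $\mathcal S$, with $K_k=I$ and $\hat E_k=\gamma I$. So $s^k$ converges and $e^k\to0$. Monotonicity of $\partial f_2$ also gives
$$
\|y^k-y^{k'}\|^2+\rho^2\|A_2(x_2^k-x_2^{k'})\|^2\le\|s^k-s^{k'}\|^2 .
$$
By the rank condition, $w^k$ converges. Passing to the limit in the optimality conditions shows that the limit is a saddle point. $\square$

## 4. Convergence rates

In this section $w^*\in\mathcal W^*$ is arbitrary and $R=\|w^0-w^*\|$. The constants $C$ depend only on the matrices $A_i$ and the parameter sequence. They do not depend on $\vartheta_i$, $\mathcal X_i$, $b$ or $w^0$.

### 4.1. The rate in the ergodic sense

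**Theorem 4.1.** *Let $\{w^k\}$ be generated by Algorithm 1, and let $w_t=(u_t,y_t)=\frac1{t+1}\sum_{k=0}^t\bar w^k$. Then $w_t\in\mathcal W$ and*
$$
\vartheta(u_t)-\vartheta(u)+\langle w_t-w,\mathcal F(w)\rangle\le\frac{C\,(R+\|w^0-w\|)^2}{t+1}\qquad\forall w\in\mathcal W .
$$

*Proof.* The linear part of $\mathcal F$ is skew-symmetric, so (3) gives
$$
\vartheta(\bar u^k)-\vartheta(u)+\langle\bar w^k-w,\mathcal F(w)\rangle\le\langle\xi^k,\bar w^k-w\rangle .
$$
Put $D=R+\|w^0-w\|$. By Lemma 3.4, $\|w^k-w\|\le CD$. Sum (7) over $k_0\le k\le t$ and use (19), and bound the terms with $k<k_0$ by (6). This gives $\sum_{k=0}^t\langle\xi^k,\bar w^k-w\rangle\le CD^2$. The claim follows from the convexity of $\vartheta$ and $\mathcal W$. $\square$

### 4.2. The rate in the nonergodic sense

For constant parameters, the analyses in [1, 12, 13] show that the squared residuals are nonincreasing and summable. These two facts bound the count in part (ii) below only by $C/\theta$. We use the Euclidean norm; using the $H$-norm of [1] changes only the constants $C$.

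**Theorem 4.2.** *Let $\{w^k\}$ be generated by Algorithm 1, and let $R>0$.*

*(i) We have $\|w^t-w^{t+1}\|^2\le CR^2/t$ and $\|w^t-w^{t+1}\|^2=o(1/t)$. Moreover,*
$$
\sum_{t\ge1}\frac{\|w^t-w^{t+1}\|}{\sqrt t}\le CR .
$$

*(ii) For $0<\theta\le1$,*
$$
\#\Big\{j\ge0:\ \max_{t\in I_j}\,t\|w^t-w^{t+1}\|^2\ge\theta R^2\Big\}\le(d+3)\log_2\frac1\theta+C .
$$

*(iii) For $0<\epsilon<1$ and $J\ge1$, the bound*
$$
\|w^t-w^{t+1}\|^2\le R^2\,t^{-1-\epsilon/(d+3)}
$$
*holds throughout all but at most $\epsilon J+C$ of the ranges $I_0,\dots,I_{J-1}$.*

*Proof.* By (5) and (9), $t\|w^t-w^{t+1}\|^2\le Ca_j^2$ for $t\in I_j$ and $j\ge j_0$. The finitely many earlier steps are controlled by (6). Part (i) now follows from (19), and part (ii) from (18).

If the bound in (iii) fails at some $t<2^J$, then $t\|w^t-w^{t+1}\|^2>2^{-\epsilon J/(d+3)}R^2$. So (iii) follows from (ii) with $\theta=2^{-\epsilon J/(d+3)}$. $\square$

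Along a subsequence, the gain in the exponent is larger by a logarithmic factor. Let $\beta_d$ be the positive root of
$$
\beta\big(1+(1+\beta)^d\big)=1 .
$$
Substituting $\beta=s(\ln d)/d$ with fixed $s<1$ or $s>1$ shows that $\beta_d\sim(\ln d)/d$ as $d\to\infty$.

**Theorem 4.3.** *For every $0<\beta<\beta_d$, the sequence generated by Algorithm 1 satisfies*
$$
\liminf_{t\to\infty}\ t^{1+\beta}\|w^t-w^{t+1}\|^2=0 .
$$

*Proof.* Suppose not. Then there is $\alpha>0$ with $a_j\ge\alpha2^{-\beta j/2}$ for all large $j$. Choose $\epsilon>0$, $q$ and $\lambda\in(0,1)$ such that
$$
q>(1+\beta)(1+\epsilon),\qquad \beta\big(1+(1+\epsilon)q^d\big)<1,\qquad \lambda^\epsilon<2^{-\beta(1+\epsilon)/2}.
$$
For large $x$, the interval $[x,(1+\epsilon)x]$ contains a regular index. Otherwise $a_{\lfloor(1+\epsilon)x\rfloor}\le C\lambda^{\epsilon x}R$, which contradicts the lower bound on $a_j$.

Pick a regular index in $[q^rx,(1+\epsilon)q^rx]$ for each $r=0,\dots,d$. Any two of them, $i<j$, satisfy
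$$
\frac q{1+\epsilon}\le\frac ji\le(1+\epsilon)q^d .
$$
Since $R_i,R_j\le CR$, the first alternative in (13) gives $j\le(1+\beta)i+\mathcal O(1)$, and the second gives $i\le\beta(i+j)+\mathcal O(1)$. Both are false for large $x$. This contradicts Lemma 3.3. $\square$

## 5. Examples showing sharpness

All our examples come from one problem with $d=4$, on which the iterates perform slower and slower rotations of smaller and smaller radius.

Let $0<\omega_1\le10^{-3}$ and $0<\omega_{j+1}\le\omega_j/2$. Put $\sigma_1=1$ and $\sigma_{j+1}=\omega_j\sigma_j$. Define
$$
\Phi_\sigma(x,z)=\min_{|a|\le\sigma}\{(x-a)z+\sigma|x-a|\},\qquad L=\sum_{j\ge1}\omega_j\Phi_{\sigma_{j+1}} .
$$
The function $\Phi_\sigma$ is convex in $x$, concave in $z$, and zero on $[-\sigma,\sigma]^2$. Also, $\Phi_\sigma(x,z)-xz$ is $\sigma$-Lipschitz in each variable. Hence $L$ is finite, continuous and convex–concave.

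In (1), take $m=2$, $\ell=1$, $b=0$, $x_1=(x,r)\in\mathcal X_1=\mathbb R^2$, and
$$
\vartheta_1(x,r)=\max_{|z|\le2}\{L(x,z)+zr\},\quad A_1=(0\ \ 1),\qquad \mathcal X_2=\{0\},\quad\vartheta_2=0,\quad A_2=1. \tag{20}
$$
Run (2) with $\rho=\gamma=1$, $P_1=I$ and $P_2=1$, starting from $x^0=\frac12$ and $r^0=x_2^0=y^0=0$.

**Lemma 5.1.** *Let $N_j=\lfloor\omega_j^{-2}/100\rfloor$. For every $j\ge1$,*
$$
\|w^t-w^{t+1}\|\ge\tfrac14\,\omega_1\omega_2\cdots\omega_j\qquad(0\le t\le N_j). \tag{21}
$$
*There is an absolute constant $c>0$ such that, for all large $j$,*
$$
\sum_{0\le k<4/(\omega_j\sigma_j)^2}|x^{k+1}-x^k|\ge c\,\sigma_j/\omega_j. \tag{22}
$$

*Proof.* **The subgradients.** For $|z|\le2$, biconjugation gives $L(x,z)=\inf_r\{\vartheta_1(x,r)-zr\}$. Let $(\alpha,z)\in\partial\vartheta_1(x,r)$ with $|z|<2$. Taking the infimum over the second variable in the subgradient inequality gives
$$
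L(x',z)\ge L(x,z')+(z'-z)r+\alpha(x'-x)\qquad(x'\in\mathbb R,\ |z'|\le2).
$$
So $\alpha$ is a subgradient of $L(\cdot,z)$ at $x$, and $-r$ is a supergradient of $L(x,\cdot)$ at $z$.

Write $\zeta=(x,z)$, $q=(\alpha,r)$ and $\Omega_j=\sum_{i\ge j}\omega_i\in[\omega_j,2\omega_j]$. The terms of $L$ with $\sigma_{i+1}>\|\zeta\|_\infty$ vanish near $\zeta$. The Lipschitz bounds for the other terms give
$$
\|q\|\le\frac{\|\zeta\|}{100},\qquad\text{and}\qquad\|q-\Omega_j(z,-x)\|\le3\omega_j^2\sigma_j\quad\text{if }\|\zeta\|<\sigma_j. \tag{23}
$$

Since $L(x,0)\ge0\ge L(0,z)$, the origin lies in $\mathcal W^*$. A saddle point of norm $\sigma_j/2$ would give $q=0$ and $\|\zeta\|=\sigma_j/2$, contradicting (23). As $\mathcal W^*$ is convex and $\sigma_j\to0$, we get $\mathcal W^*=\{0\}$. Thus $w^k\to0$.

**The iteration.** Here $x_2^k=0$ and $\bar w^k=w^{k+1}$, and the $H$-norm is Euclidean on the iterates. Lemma 3.3 and Theorem 4.4 of [1] therefore state that
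$$
\|w^{k+1}\|^2+\|w^k-w^{k+1}\|^2\le\|w^k\|^2,\qquad \|w^{k+1}-w^{k+2}\|\le\|w^k-w^{k+1}\|. \tag{24}
$$
Put $s^k=(x^k,y^k)$. For $k\ge1$, put
$$
z^k=y^{k-1}-2r^k+r^{k-1},\qquad\zeta^k=(x^k,z^k),\qquad q^k=s^{k-1}-s^k=(x^{k-1}-x^k,\ r^k).
$$
The first subproblem says that $(x^{k-1}-x^k,z^k)\in\partial\vartheta_1(x^k,r^k)$. Since $\|w^k\|\le\frac12$, we have $|z^k|<2$, so (23) applies to $(\zeta^k,q^k)$.

Using $\|\zeta^k-s^{k-1}\|\le2\|q^k\|+|r^{k-1}|$ and the first bound in (23), we obtain by induction
$$
\|\zeta^k-s^{k-1}\|\le\frac{\|s^{k-1}\|}{20},\qquad\|q^k\|\le\frac{\|s^{k-1}\|}{90},\qquad|r^k|\le\frac{\|s^k\|}{50}. \tag{25}
$$

**The $j$th rotation.** Fix $j$, and write $\omega,\sigma,\Omega,N$ for $\omega_j,\sigma_j,\Omega_j,N_j$. Let $k_j$ be the first index with $\|s^k\|\le\sigma/2$. By (25), $\|s^{k_j}\|\ge0.49\sigma$. For $k\ge\max\{k_j,1\}$, (24) and (25) give $\|s^{k-1}\|\le0.51\sigma$ and $\|\zeta^k\|\le0.54\sigma$. Then (23) yields
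$$
\|q^k\|\le1.1\,\omega\sigma,\qquad\langle q^k,\zeta^k\rangle\le1.62\,\omega^2\sigma^2 .
$$
Consequently, for $k>k_j$,
$$
\|s^{k-1}\|^2-\|s^k\|^2=2\langle q^k,\zeta^k\rangle+2r^k(r^k-r^{k-1})+\|q^k\|^2\le10\,\omega^2\sigma^2 .
$$
So $\|s^k\|\ge\sigma/3$ for $k_j\le k\le k_j+N$. By (23) and (25),
$$
\|w^{k-1}-w^k\|\ge\|q^k\|\ge\omega\sigma/4\qquad(k_j<k\le k_j+N+1).
$$
Together with (24), this proves (21). It also shows that $k_j+N\le4/(\omega\sigma)^2$.

For $k_j<k\le k_j+N$, (23) gives
$$
x^{k-1}-x^k=\Omega y^k+\mathcal O(\omega^2\sigma),\qquad y^{k-1}-y^k=-\Omega x^{k-1}+\mathcal O(\omega^2\sigma),
$$
with absolute constants. Hence
$$
(x^{k-1}-x^k)^2-(y^{k-1}-y^k)^2=\Omega\,(x^{k-1}y^{k-1}-x^ky^k)+\mathcal O(\omega^3\sigma^2).
$$
Summed over these $k$, the right side is $\mathcal O(\omega\sigma^2)$, whereas $\sum\|q^k\|^2\ge\sigma^2/2000$. For large $j$, therefore, $\sum(x^{k-1}-x^k)^2\ge\sigma^2/5000$. Since $|x^{k-1}-x^k|\le1.1\,\omega\sigma$, this gives (22). $\square$

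We first determine the exact tolerance.

**Theorem 5.1.** *Let $(\delta_k)$ be nonnegative and nonincreasing. The following statements are equivalent.*

*(a) $\delta_k=\mathcal O(k^{-1/2})$.*

*(b) For every problem (1) with a saddle point, the iterates of (2) converge whenever the $\pi_k$ are admissible, tend to an admissible $\pi$, and satisfy $\|\pi_k-\pi\|\le\delta_k$.*

*If (a) fails, there is such a problem with $d=5$, and such a parameter sequence, for which $\|w^k\|\to\infty$.*

*Proof.* Theorem 3.1 shows that (a) implies (b).

Suppose that $\sqrt k\,\delta_k$ is unbounded. Replacing $\delta_k$ by $\min\{\delta_k,(k+1)^{-1/4}\}$, we may assume that $\delta_k\le1$ and $\delta_k\to0$. We choose the $\omega_j$ recursively, noting that $\sigma_j$ depends only on $\omega_1,\dots,\omega_{j-1}$. Take an integer $T_j$ with $\sqrt{T_j}\,\delta_{T_j}\ge j/\sigma_j^2$. Take it so large that $\omega_j=2/(\sigma_j\sqrt{T_j})$ meets the size requirements above. By (22), for large $j$,
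$$
\sum_{k<T_j}\delta_k|x^{k+1}-x^k|\ge c\,\delta_{T_j}\sigma_j/\omega_j\ge cj/2 .
$$
Hence $\sum_k\delta_k|x^{k+1}-x^k|=\infty$.

Add to the first block a free variable $\tau$ that occurs in neither the objective nor the constraint. Let $P_1^k$ be the matrix of the quadratic form
$$
x^2+r^2+(\tau-\epsilon_kx)^2,\qquad\epsilon_k=\tfrac12\delta_k\operatorname{sign}(x^{k+1}-x^k),
$$
where $x^k$ refers to the run just constructed. Then $P_1^k\succ0$ and $\|P_1^k-I\|\le|\epsilon_k|+\epsilon_k^2\le\delta_k$. Minimizing over $\tau$ removes the added square, so all other iterates are unchanged, while
$$
\tau^{k+1}-\tau^k=\tfrac12\delta_k|x^{k+1}-x^k| .
$$
Thus $\tau^k\to\infty$. $\square$

The last theorem shows that the results of Section 4.2 cannot be substantially improved, even for constant parameters.

**Theorem 5.2.** *(i) For every positive sequence $\psi(t)\to0$, there is a problem with $d=4$ on which*
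$$
\limsup_{t\to\infty}\frac{t\|w^t-w^{t+1}\|^2}{\psi(t)}=\infty .
$$

*(ii) For every integer $p\ge1$, there is a problem with $d=4p$ on which $\|w^t-w^{t+1}\|^2\ge c\,t^{-1-\beta}$ for all $t\ge1$, where*
$$
\beta=\frac{(p+1)^{1+1/p}}p-1=(4+o(1))\frac{\ln d}d .
$$

*(iii) For $d=4p$, the factor $d+3$ in Theorem 4.2(ii) cannot be replaced by a number smaller than $d/4$.*

*Proof.* (i) At $t=N_j$, (21) gives $t\|w^t-w^{t+1}\|^2\ge\sigma_j^2/2000$. Choose the $\omega_j$ recursively so small that $\psi(N_j)\le\sigma_j^2/j$.

(ii) Let $\nu=(p+1)^{1/p}$ and $\varpi_i=\exp(-7\nu^i)$ for $i\ge0$, so that $\varpi_{i+p}=\varpi_i^{p+1}$. Take the direct sum of $p$ copies of (20), where copy $s\in\{0,\dots,p-1\}$ uses the frequencies $\varpi_s,\varpi_{s+p},\dots$. The scheme acts on each copy separately.

In the copy containing $\varpi_i$, the product of the frequencies up to and including $\varpi_i$ is at least $\varpi_i^{(p+1)/p}$. For large $t$, choose $i\ge1$ with $\varpi_{i-1}^{-2}<100t\le\varpi_i^{-2}$. Since $\varpi_i=\varpi_{i-1}^\nu$, (21) gives
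$$
\|w^t-w^{t+1}\|^2\ge\tfrac1{16}\varpi_i^{2(p+1)/p}\ge\tfrac1{16}(100t)^{-\nu(p+1)/p}.
$$
The finitely many remaining residuals are positive by (21).

(iii) Given a small $\theta$, take $p$ copies whose first frequencies are $\omega^{(s)}=10^{-3}\theta^s$, for $s=1,\dots,p$. Then $R^2=p/4$. By (21), $t\|w^t-w^{t+1}\|^2\ge\theta R^2$ whenever
$$
4p\theta\le t\,(\omega^{(s)})^2\le\tfrac1{100}
$$
for some $s$. These $p$ ranges of $t$ are disjoint, and each contains at least $\log_2(1/\theta)-\log_2(400p)-1$ powers of two. The matrices and parameters do not depend on $\theta$, so neither does the constant $C$ in Theorem 4.2. Let $\theta\to0$. $\square$

## 6. Conclusions

The global convergence and the two $\mathcal O(1/t)$ rates of the multi-block L-GADMM persist when its parameters oscillate with amplitude $\mathcal O(k^{-1/2})$ around a sequence of bounded variation. This is the exact monotone tolerance for convergence of the iterates. The proof rests on a finite-dimensional refinement of the nonergodic estimate, which also gives a polynomially better rate on most dyadic ranges, with optimal order of dependence on the dimension. By Theorem 5.2(i), no such gain is possible at every iteration.

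Our divergent example varies a proximal matrix, and the examples of Section 5 use a matrix $A_1$ without full column rank. We have not determined whether the tolerance is larger when only the penalty varies, nor the best constants in the dimension-dependent exponents.
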